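\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pdim}{\operatorname{Pdim}}
\newcommand{\gap}{\operatorname{gap}}

\title{Optimal sample complexity of portfolio-based algorithm selection\\ for arbitrary algorithm families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A widely used way to configure an algorithm is to learn a portfolio of $\kappa$ parameter settings together with a selector that assigns one of them to each problem instance. Balcan, Sandholm, and Vitercik bounded the sample complexity of this task, up to logarithmic factors, when performance is a piecewise-constant function of one real parameter. We remove both restrictions and obtain bounds that are tight up to absolute constants. In their setting, with $t$ pieces and selectors of Natarajan dimension $d$, the worst-case pseudo-dimension is $\Theta(d\log\kappa+\kappa\log t)$. For every algorithm family, we determine the worst-case Rademacher complexity of the portfolio class. Our most general result assumes only that some method learns a single parameter setting from $n$ instances with excess error $\sqrt{D/n}$, so it applies even when uniform convergence fails. Under this assumption, the optimal excess error for learning a portfolio and a selector from $N$ instances is of order
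\[
\min\left\{1,\ \sqrt{\frac{d\log\kappa}{N}}+\left(1+\max\left\{0,\ \log^*\frac{N}{\kappa D}-\log^*\frac{\kappa D}{d}\right\}\right)\sqrt{\frac{\kappa D}{N}}\right\}.
\]
The upper and lower bounds match for all values of the four quantities. In particular, the iterated logarithm is necessary.
\end{abstract}

\section{Introduction}
A solver's best configuration usually changes from one input to the next. Practitioners therefore keep a \emph{portfolio} of parameter settings and train an \emph{algorithm selector} to choose among them. Both are fitted to a training set of problem instances, which raises the question of how large that set must be.

\citet{BSV} gave the first guarantees for learning the two components together. They assume that the algorithm has one real parameter and that, on each instance, its performance is piecewise constant in that parameter with at most $t$ pieces. For portfolios of size $\kappa$ and selectors of Natarajan dimension $d$, the proof of their main theorem bounds the pseudo-dimension of the resulting class by
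\begin{equation}\label{eq:old}
O\big((\kappa+d)\log(\kappa+d)+\kappa\log t\big).
\end{equation}
They also prove a lower bound of $\Omega(\kappa+d)$. We strengthen this theorem at three levels of generality, with a matching lower bound at each level.

First, for an algorithm family $\cU$ with an arbitrary parameter space, we bound the pseudo-dimension by $5\kappa\pdim(\cU)+7d\log\kappa$ (Theorem~\ref{thm:pdim}). This replaces Equation~\eqref{eq:old} by $O(d\log\kappa+\kappa\log t)$, which is optimal for all $d$, $\kappa$, and $t$ (Theorem~\ref{thm:pdimlb}).

Second, we allow the pseudo-dimension to be infinite. Up to constants, the Rademacher complexity of the portfolio class on $N$ instances is at most that of $\cU$ on $N/\kappa$ instances, plus a term for the selector (Theorem~\ref{thm:rad}). This bound is attained for each individual family $\cU$.

Third, we give up uniform convergence altogether. Some families can be tuned from few samples even though training averages never become uniformly accurate. An example is a concave Lipschitz performance measure with an infinite-dimensional parameter \citep{SSSS}. We assume only that a black box learns one parameter setting with excess error $\sqrt{D/n}$, and we prove that the optimal excess error for portfolios is the expression in the abstract (Theorems~\ref{thm:learn} and~\ref{thm:learnlb}). This is the main technical contribution of the paper. It has an unexpected special case. There is a family for which one setting can be learned at rate $1/\sqrt N$, while the optimal rate for two settings and a selector of VC dimension one is $\Theta(\log^*N/\sqrt N)$.

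\paragraph{Additional related research.}
Most work on data-driven algorithm design concerns a single parameter setting \citep{GR,BDD}. Recent papers give upper and lower bounds for one multi-dimensional setting \citep{LNN,NN}. Theorem~\ref{thm:pdim} turns any such upper bound into a bound for portfolios, a general theory of which was left open by \citet{BDD}. \citet{CKFB} analyze selectors computed by neural networks when performance is piecewise polynomial. Our results require no such structure.

The classes we study also arise in piecewise regression. There, \citet{Lauer} bounds the Rademacher complexity using the growth function of the partitions and the covering numbers of the pieces. This is the closest predecessor of Theorem~\ref{thm:rad}. Related bounds for sparse mixtures of experts are due to \citet{ZWW} and \citet{GNR}. These analyses take a union bound over all partitions of the sample and lose factors logarithmic in $N$. We avoid the loss by chaining over partitions only.

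\citet{SSSS} developed the theory of learning without uniform convergence. They used resampling to show that the optimal training value of any learnable problem converges to the optimal true value. Lemma~\ref{lem:value} is a recursive form of their argument. Our learning procedure follows the familiar pattern of building a finite list of candidates and validating it on fresh data; see \citet{HKLM}. The usual analysis of that pattern loses a factor $\sqrt{\log N}$. To our knowledge, the sharp analysis and the iterated-logarithm lower bound are new.

\section{Problem formulation and road map}
\paragraph{Notation.}
Let $\cZ$ be a set of problem instances and let $\Lambda$ be any set of parameter settings. The performance of setting $\rho$ on instance $z$ is $u_\rho(z)\in[0,1]$, and $\cU=\{u_\rho:\rho\in\Lambda\}$. For the range $[0,H]$, multiply every error bound by $H$. The \emph{dual function} of $z$ is $\rho\mapsto u_\rho(z)$.

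We write $Ph$ for the mean of $h$ under a distribution $P$, and $P_nh$ for its average over $n$ independent draws. The symbol $\log$ denotes the base-two logarithm, and $\log^*x$ is the number of times it must be applied to $x$ to reach a value at most $1$. Implied constants are absolute. As usual, the functions, suprema, and learners we consider are assumed measurable.

\paragraph{Problem formulation.}
Fix integers $\kappa\geq2$ and $d\geq1$. A selector consists of a portfolio $(\rho_1,\dots,\rho_\kappa)\in\Lambda^\kappa$ and a \emph{router} $g:\cZ\to[\kappa]$. On instance $z$ it runs the setting $\rho_{g(z)}$. For a router $g$ and a class $\cG$ of routers, define
\[
\cU_g=\big\{z\mapsto u_{\rho_{g(z)}}(z):\rho_1,\dots,\rho_\kappa\in\Lambda\big\},\qquad \cU_\cG=\bigcup_{g\in\cG}\cU_g .
\]
\citet{BSV} start from a class $\cF$ of maps $\cZ\to\R$, each taking at most $\kappa$ values, and study $\cU_\cF=\{z\mapsto u_{f(z)}(z):f\in\cF\}$. Replacing each value of $f$ by its rank gives a class of routers $\bar\cF$. Since $\cU_\cF\subseteq\cU_{\bar\cF}$, the upper bounds of Section~\ref{sec:sample} apply to their classes.

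A \emph{learner} for a function class $\cH$ is a possibly randomized map from samples to members $\hat h\in\cH$. Its \emph{excess error} under $P$ is $\sup_{h\in\cH}Ph-\E[P\hat h]$.

\paragraph{Road map.}
Section~\ref{sec:sample} bounds the generalization error of all selectors simultaneously, and Section~\ref{sec:apps} specializes the bounds to common selectors. Section~\ref{sec:learn} treats learning without uniform convergence. The main text contains proof sketches, and the appendices contain complete proofs.

\section{Sample complexity bounds}\label{sec:sample}
We use two standard dimensions.

\begin{definition}
The \emph{Natarajan dimension} of $\cG$ is the largest $n$ for which there are instances $z_1,\dots,z_n$ and two-element sets $Y_1,\dots,Y_n\subseteq[\kappa]$ such that every vector in $Y_1\times\dots\times Y_n$ equals $(g(z_1),\dots,g(z_n))$ for some $g\in\cG$. The \emph{pseudo-dimension} $\pdim(\cH)$ is the largest $n$ for which there are instances $z_i$ and thresholds $w_i$ such that $(\one\{h(z_i)>w_i\})_{i\leq n}$ takes all $2^n$ values as $h$ ranges over $\cH$.
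\end{definition}

\begin{theorem}\label{thm:pdim}
If $\cG$ has Natarajan dimension at most $d$, then
\[
\pdim(\cU_\cG)\leq5\kappa\pdim(\cU)+7d\log\kappa .
\]
In particular, if $\Lambda=\R$ and every dual function is piecewise constant with at most $t\geq2$ pieces, then $\pdim(\cU_\cG)\leq15\kappa\log t+7d\log\kappa$.
\end{theorem}
\begin{proof}[Proof sketch]
We fix the router's labels before counting portfolios. Each setting then only has to be counted on the instances routed to it. The full proof is in Appendix~\ref{app:pdim}.
\end{proof}

Both remaining logarithms are necessary, and no choice of learner avoids them.

\begin{theorem}\label{thm:pdimlb}
For all integers $d\geq1$ and $\kappa,t\geq2$, there are a family $\cU$ with $\Lambda=\R$ and a class $\cF$ such that:
\begin{enumerate}
\item Every dual function is piecewise constant with at most $t$ pieces.
\item Every $f\in\cF$ takes at most $\kappa$ values, and $\bar\cF$ has Natarajan dimension at most $d$.
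\item $\pdim(\cU_\cF)\geq\max\{d\lfloor\log\kappa\rfloor,\kappa\lfloor\log t\rfloor\}$.
\item For every $N$, every learner for $\cU_\cF$ or $\cU_{\bar\cF}$ that uses $N$ instances has excess error $\Omega\big(\min\{1,\sqrt{(d\log\kappa+\kappa\log t)/N}\}\big)$ under some distribution.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Each setting can store $\lfloor\log t\rfloor$ bits for the instances routed to it. Alternatively, the router's label can store $\lfloor\log\kappa\rfloor$ bits for each of $d$ groups of instances. The full proof is in Appendix~\ref{app:pdim}.
\end{proof}

To handle families of infinite pseudo-dimension, we use the worst-case Rademacher complexity
\[
R_n(\cH)=\sup_{z_1,\dots,z_n}\E\sup_{h\in\cH}\frac1n\sum_{i=1}^n\sigma_ih(z_i),
\]
where the $\sigma_i$ are independent uniform signs. For $[0,1]$-valued classes, it determines the worst-case generalization error:
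\begin{equation}\label{eq:sym}
\frac{R_N(\cH)}{2e}-\frac1{2\sqrt N}\ \leq\ \sup_P\E\sup_{h\in\cH}|P_Nh-Ph|\ \leq\ 2R_N(\cH).
\end{equation}
(Appendix~\ref{app:rad} recalls why.) Let $\Delta=\sup_{z,\rho,\rho'}|u_\rho(z)-u_{\rho'}(z)|$ be the largest effect that the parameter can have on one instance. For the lower bound below, instances may carry a \emph{tag} that routers can read and that does not affect performance. Tags change neither $\Delta$ nor $R_n(\cU)$.

\begin{theorem}\label{thm:rad}
For every family $\cU$, every $\cG$ of Natarajan dimension at most $d$, and every $N$,
\[
R_N(\cU_\cG)=O\left(R_{\lceil N/\kappa\rceil}(\cU)+\Delta\min\left\{1,\sqrt{\frac{d\log\kappa}{N}}\right\}\right).
\]
Conversely, there is a class $\cG^*$ of Natarajan dimension at most $d$, whose routers read only a tag from a finite set, for which the matching lower bound holds for every $\cU$ and every $N$.
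\end{theorem}
\begin{proof}[Proof sketch]
For one router, the Rademacher sum splits over the $\kappa$ cells, and balanced cells are nearly the worst case. We approximate each router at successively finer scales while keeping the portfolio unchanged. The $k$th correction involves $O(N2^{-k})$ instances, so the corrections are summable. The full proof is in Appendix~\ref{app:rad}.
\end{proof}

By the bounded differences inequality, the resulting generalization bound holds with probability $1-\delta$ after adding $O(\sqrt{\log(1/\delta)/N})$.

\section{Application to common algorithm selectors}\label{sec:apps}
Suppose each instance has a feature vector $\phi(z)\in\R^m$, and that ties are broken in a fixed order.

\subsection{Linear performance models}
These selectors use the routers $z\mapsto\arg\max_j\langle w_j,\phi(z)\rangle$, whose Natarajan dimension is $O(\kappa m)$ \citep[Chapter 29]{SB}.

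\begin{cor}\label{cor:linear}
For linear routers, $\pdim(\cU_\cG)=O(\kappa m\log\kappa+\kappa\pdim(\cU))$ and $R_N(\cU_\cG)=O\big(R_{\lceil N/\kappa\rceil}(\cU)+\sqrt{\kappa m\log\kappa/N}\big)$.
\end{cor}

For piecewise-constant duals, this removes the term $\kappa m\log m$ from the bound of \citet{BSV}. If performance is a $1$-Lipschitz function of a kernel score with unit norm bounds, then $R_n(\cU)\leq1/\sqrt n$, and we obtain $O(\sqrt{\kappa m\log\kappa/N})$. The corresponding bound of \citet{Lauer} is $O(\sqrt{\kappa m\log^3N/N})$.

\subsection{Clustering-based selectors and regression trees}
Routing an instance to the nearest of $\kappa$ centers in Euclidean distance is linear routing with the features $(\phi(z),1)$. Hence Corollary~\ref{cor:linear} holds for these selectors too. For regression trees with $\ell$ leaves, \citet{BSV} prove that $d=O(\ell\kappa\log(\ell\kappa m))$. With this value, our theorems give guarantees for tree-based selectors over arbitrary parameter spaces.

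\section{Learning procedure with optimal guarantees}\label{sec:learn}
If $R_n(\cU)$ does not tend to zero, then Equation~\eqref{eq:sym} rules out any useful bound on the generalization error of all selectors. We now show that a good selector can still be learned whenever a good single setting can.

\begin{definition}
Let $D\geq1$. A class $\cH$ is \emph{$(D,n_0)$-learnable} if, for every sample size $1\leq n\leq n_0$, some learner has excess error at most $\sqrt{D/n}$ under every distribution. We allow $n_0=\infty$.
\end{definition}

Given such a \emph{base learner} for $\cU$, we split the training set into three batches of size $\lfloor N/3\rfloor$ and proceed as follows.
\begin{enumerate}
\item For each way that $\cG$ labels the first batch, keep one router with those labels.
\item For each router $g$ that was kept and each $j\in[\kappa]$, obtain $\rho_j$ by running the base learner on the second-batch instances with $g(z)=j$. Use only the first $\lceil N/\kappa\rceil$ of them, and choose $\rho_j$ arbitrarily if there are none.
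\item Among the resulting selectors, return one with the best average performance on the third batch.
\end{enumerate}
Our guarantees involve the factor
\[
\Gamma=1+\max\left\{0,\ \log^*\frac{N}{\kappa D}-\log^*\frac{\kappa D}{d}\right\}.
\]

\begin{theorem}\label{thm:learn}
Suppose that $\cU$ is $(D,\lceil N/\kappa\rceil)$-learnable and that $\cG$ has Natarajan dimension at most $d$. Under every distribution, the procedure above learns $\cU_\cG$ from $N$ instances with excess error
\[
O\left(\sqrt{\frac{d\log\kappa}{N}}+\Gamma\sqrt{\frac{\kappa D}{N}}\right).
\]
\end{theorem}
\begin{proof}[Proof sketch]
The base learner may return unrelated portfolios for nearly identical routers, so ordinary chaining does not apply in Step 3. We first show that learnability constrains the geometry of nearly optimal functions. For a fixed router, any finite set of $\delta$-optimal selectors lies within distance $O(\delta^{1/4})$ of a set of Gaussian width $O(\sqrt{\kappa D})$. We then merge candidates with nearby routers into blocks. One round of merging costs $O(\sqrt{\kappa D})$ in width, plus a summable term, and it replaces the normalized entropy of the set of blocks by roughly its logarithm. After $O(\Gamma)$ rounds, a union bound suffices. The full proof is in Appendix~\ref{app:learn}.
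\end{proof}

For example, if $\Lambda$ is the unit ball of a Hilbert space and the duals are concave and $1$-Lipschitz, then $D=O(1)$, although uniform convergence can fail \citep{SSSS}. The theorem also covers slow base learners. If the base learner has worst-case excess error $\epsilon(n)\to0$, take $D=\max\{1,\max_{n\leq\lceil N/\kappa\rceil}n\epsilon(n)^2\}$. Then $D/N\to0$, so the bound tends to zero.

No other procedure has a better worst-case guarantee.

\begin{theorem}\label{thm:learnlb}
For all $\kappa\geq2$ and $d,D,N\geq1$, there are a $(D,\infty)$-learnable family $\cU$ and a class $\cG$ of Natarajan dimension at most $d$ such that every learner for $\cU_\cG$ that uses $N$ instances has excess error
\[
\Omega\left(\min\left\{1,\ \sqrt{\frac{d\log\kappa}{N}}+\Gamma\sqrt{\frac{\kappa D}{N}}\right\}\right)
\]
under some distribution. For $\kappa=2$ and $d=D=1$, there is one pair $(\cU,\cG)$ whose optimal worst-case excess error is $\Theta(\log^*N/\sqrt N)$ as $N\to\infty$.
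\end{theorem}
\begin{proof}[Proof sketch]
A parameter setting specifies a distribution over arms at each of infinitely many levels. Deeper levels have far more arms and far smaller payoffs. Each level also pays a tiny bonus for spreading probability over the arms. At any sample size, the bonus makes the shallow levels easy and the deep levels are negligible, so a single setting is learnable. The router, however, must commit to one arm per level, and the instances reward a setting that follows this commitment by more than the bonus. The shallow levels then become hard again, and their errors add up. The full proof is in Appendix~\ref{app:learnlb}.
\end{proof}

\section{Conclusions}
We determined the worst-case sample complexity of learning a portfolio and a selector, up to constant factors, in terms of the difficulty of tuning a single setting. When that difficulty is measured by pseudo-dimension or Rademacher complexity, a portfolio costs a factor $\kappa$ in data and an additive term for the selector. When it is measured by learnability alone, there is a further iterated-logarithm factor. The procedure of Section~\ref{sec:learn} enumerates the labelings of a sample and can take time exponential in $d$. It would be interesting to achieve the same rate with few calls to the base learner.

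\appendix
\section{Standard tools}
We use the following known facts.
\begin{enumerate}
\item[(F1)] A class of Natarajan dimension at most $d$ labels $n$ instances in at most $\sum_{i\leq d}\binom ni\binom\kappa2^i$ ways \citep{HL}. This is at most $(e\kappa^2n/d)^d$ when $n\geq d$. The case $\kappa=2$ is Sauer's lemma.
\item[(F2)] If $\E e^{\lambda(Y_j-\E Y_j)}\leq e^{\lambda^2\gamma^2/2}$ for all $\lambda>0$ and $j\leq M$, then $\E\max_jY_j\leq\max_j\E Y_j+\gamma\sqrt{2\ln M}$. The hypothesis holds with $\gamma^2=n\Delta^2$ for a function of $n$ independent variables that each change it by at most $2\Delta$. It also holds for a maximum of finitely many centered, jointly Gaussian variables with variances at most $\gamma^2$ \citep[Chapters 2, 5, and 6]{BLM}.
\item[(F3)] (Sudakov.) If $W_1,\dots,W_K$ are centered and jointly Gaussian, and $\E(W_i-W_j)^2\geq\gamma^2$ for $i\neq j$, then $\E\max_iW_i=\Omega(\gamma\sqrt{\ln K})$ \citep[Chapter 13]{BLM}.
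\item[(F4)] Suppose a class of binary classifiers shatters $V\geq1$ points. For any rule that outputs a classifier from $N$ labeled examples, there is a distribution under which its expected error exceeds the best error in the class by $\Omega(\min\{1,\sqrt{V/N}\})$. Also, a $\{0,1\}$-valued class of VC dimension at most $V$ has $R_n=O(\sqrt{V/n})$. These are the usual VC bounds \citep[Chapters 6 and 28]{SB}; see also \citet[Chapter 13]{BLM}.
\item[(F5)] (Fano.) Let $\theta$ be uniform on $[K]$, and suppose there is a law $Q$ with $\mathrm{KL}(Q_\theta\|Q)\leq I$ for all $\theta$. An estimator that observes a draw from $Q_\theta$ outputs $\theta$ with probability at most $(I+\ln2)/\ln K$.
\end{enumerate}

The next lemma is the packing argument of \citet{Dudley}. Under a distribution $P$, the \emph{distance} between routers $g$ and $g'$ is $P(g\neq g')$.

\begin{lemma}\label{lem:cover}
Let $\cG$ have Natarajan dimension at most $d$, and let $\epsilon\in(0,1]$. For every $P$, there is a subset of $\cG$ of size $M$, with $\ln M\leq2d\ln(9\kappa^2/\epsilon)$, that has a member within distance $\epsilon$ of each $g\in\cG$.
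\end{lemma}
\begin{proof}
It suffices to bound the size $M$ of any finite set with pairwise distances above $\epsilon$, since a maximal such set is a cover. We may assume $\ln M\geq d$. Draw $n=\lceil2\ln M/\epsilon\rceil\leq3\ln M/\epsilon$ instances. A given pair of routers agrees on all of them with probability at most $M^{-2}$, so some sample separates all pairs. By (F1), $y=(\ln M)/d$ satisfies $y\leq\ln(3e\kappa^2/\epsilon)+\ln y\leq\ln(9\kappa^2/\epsilon)+y/2$.
\end{proof}

\section{Proofs from Section~\ref{sec:sample}}
\subsection{Pseudo-dimension}\label{app:pdim}
\begin{proof}[Proof of Theorem~\ref{thm:pdim}]
Let $q=\pdim(\cU)$, which we may assume is finite. Suppose $\cU_\cG$ shatters $N$ instances with given thresholds. The binomial theorem gives $\sum_{i\leq k}\binom ni\leq8^k(9/8)^n$ for all $n,k\geq0$. By (F1), the routers therefore label the instances in at most $(4\kappa^2)^d(9/8)^N$ ways.

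Fix one labeling, with cells of sizes $N_1,\dots,N_\kappa$. By Sauer's lemma, varying $\rho_j$ produces at most $8^q(9/8)^{N_j}$ threshold patterns on cell $j$. Hence
\[
2^N\leq(4\kappa^2)^d\,8^{\kappa q}\,(9/8)^{2N}.
\]
Since $2\log(9/8)<0.34$, we get $0.66N\leq3\kappa q+4d\log\kappa$, which proves the first claim.

For piecewise-constant duals, $q$ instances divide $\R$ into at most $q(t-1)+1$ intervals on which all their duals are constant. If $q\geq4$, this gives $2^q\leq qt\leq2^{q/2}t$. Thus $q\leq\max\{3,2\log t\}\leq3\log t$.
\end{proof}

Two of our lower bounds use the following class $\cG^*$. As in the examples of \citet{DSBS}, a single label identifies a whole binary word. Let $\ell=\lfloor\log\kappa\rfloor$, and let the set of tags be the disjoint union of $[\kappa]$ and $[d]\times[\ell]$. A router is specified by words $w^1,\dots,w^d\in\{0,1\}^\ell$. It maps the tag $j\in[\kappa]$ to $j$. It maps the tag $(k,i)$ to one plus the integer with binary expansion
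\[
w^k_i\,w^k_{i+1}\cdots w^k_\ell\,w^k_1\cdots w^k_{i-1}.
\]
Thus $g(k,i)>2^{\ell-1}$ exactly when $w^k_i=1$. The label of $(k,i)$ determines the label of every $(k,i')$, and tags in $[\kappa]$ have fixed labels. A shattered set therefore contains at most one instance for each $k\in[d]$ and no others. So $\cG^*$ has Natarajan dimension at most $d$.

\begin{proof}[Proof of Theorem~\ref{thm:pdimlb}]
We give two constructions and use the one with the larger bound. In both, an instance is a pair $(x,y)$ with $y\in\{0,1\}$, selectors read only $x$, and $u_\rho(x,y)=\one\{c_\rho(x)=y\}$ for a binary function $c_\rho$. A selector $f$ thus defines a classifier $x\mapsto c_{f(x)}(x)$, and its performance is that classifier's accuracy. If the classifiers shatter $V$ points, then $\pdim(\cU_\cF)\geq V$, and (F4) gives excess error $\Omega(\min\{1,\sqrt{V/N}\})$.

In the first construction, $x$ is a tag and $c_\rho(x)=\one\{\rho>2^{\ell-1}\}$. Let $\cF=\cG^*$, with labels regarded as real numbers. Each dual has two pieces. Each selector takes all of the values $1,\dots,\kappa$, so $\bar\cF=\cG^*$. The classifiers shatter the $d\ell$ tags $(k,i)$.

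In the second construction, let $\ell'=\lfloor\log t\rfloor$ and $x=(j,i)\in[\kappa]\times[\ell']$. Define $c_\rho(j,i)$ by clipping $\lfloor\rho\rfloor-j2^{\ell'}$ to the range $\{0,\dots,2^{\ell'}-1\}$ and taking its $i$th bit. Each dual has at most $2^{\ell'}\leq t$ pieces. Let $\cF$ consist of the selectors $f(j,i)=j2^{\ell'}+w_j$, where $w_1,\dots,w_\kappa\in\{0,\dots,2^{\ell'}-1\}$. Then $\bar\cF$ is the single router $(j,i)\mapsto j$, and the classifiers shatter all $\kappa\ell'$ points.
\end{proof}

\subsection{Rademacher complexity}\label{app:rad}
The right side of Equation~\eqref{eq:sym} is the symmetrization inequality. For the left side, fix $z_1,\dots,z_N$, and draw $Z_1,\dots,Z_N$ by choosing indices uniformly at random. Write $\sum_i\sigma_ih(Z_i)=\sum_lS_lh(z_l)$, where $S_l$ is the sum of the signs attached to index $l$. Each index is drawn exactly once with probability at least $1/e$, so the common value of $\E|S_l|$ is at least $1/e$. The vector $(S_l)$ has the same law as $(\sigma'_l|S_l|)$ for fresh signs $\sigma'_l$. Jensen's inequality now gives
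\[
\frac1e\,\E\sup_h\sum_l\sigma'_lh(z_l)\leq\E\sup_h\sum_i\sigma_ih(Z_i)\leq2N\,\E\sup_h|P_Nh-Ph|+\sqrt N .
\]
The last step follows by centering $h$ and applying desymmetrization.

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
Let $r(n)=nR_n(\cU)$, with $r(0)=0$. This function is subadditive, and it is nondecreasing by Jensen's inequality. For every integer $q\geq1$,
\begin{equation}\label{eq:repeat}
r(qn)\geq\sqrt{q/2}\;r(n).
\end{equation}
To see this, repeat each of $n$ instances $q$ times and apply Jensen's inequality as above, using Khintchine's bound $\E|\sigma_1+\dots+\sigma_q|\geq\sqrt{q/2}$.

\emph{One router.} Let $\varphi(n)$ be the maximum of $\sum_{j\leq\kappa}r(n_j)$ over nonnegative integers with $\sum_jn_j\leq n$. The function $\varphi$ is nondecreasing and inherits Equation~\eqref{eq:repeat}. Each cell has its own setting, so for any router $g$ and any index set $I$,
\begin{equation}\label{eq:onerouter}
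\E\sup_{\rho_1,\dots,\rho_\kappa}\sum_{i\in I}\sigma_iu_{\rho_{g(z_i)}}(z_i)\leq\varphi(|I|).
\end{equation}
Put $n_0=\lceil N/\kappa\rceil$. If $\sum_jn_j\leq N$, then $\sum_j\lceil n_j/n_0\rceil\leq(N+\kappa(n_0-1))/n_0\leq2N/n_0$. Subadditivity therefore gives $\varphi(N)\leq2NR_{n_0}(\cU)$.

\emph{All routers.} Fix $z_1,\dots,z_N$, and measure distances between routers by the empirical distribution. Let $\cG_0$ consist of one router. For $k\geq1$, let $\cG_k$ be a $2^{-k}$-cover from Lemma~\ref{lem:cover}. Once $2^k>N$, the set $\cG_k$ realizes every labeling of the sample. Give each $g\in\cG_k$ a parent $g^-\in\cG_{k-1}$ that disagrees with it on at most $N_k=\lfloor N2^{1-k}\rfloor$ indices, and define
\[
Y_{k,g}=\sup_{\rho_1,\dots,\rho_\kappa}\sum_{i=1}^N\sigma_i\Big(u_{\rho_{g(z_i)}}(z_i)-u_{\rho_{g^-(z_i)}}(z_i)\Big).
\]
Only indices of disagreement contribute. By Equation~\eqref{eq:onerouter}, the symmetry of the signs, and Equation~\eqref{eq:repeat} for $\varphi$ with $q=2^{k-1}$,
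\[
\E Y_{k,g}\leq2\varphi(N_k)\leq4\cdot2^{-k/2}\varphi(N).
\]
Each relevant sign changes $Y_{k,g}$ by at most $2\Delta$. We telescope along the chain of parents, using the same portfolio throughout, and apply (F2) at each scale:
\begin{align*}
\E\sup_{h\in\cU_\cG}\sum_i\sigma_ih(z_i)
&\leq\varphi(N)+\sum_{k\geq1}\Big(4\cdot2^{-k/2}\varphi(N)+\Delta\sqrt{8N2^{-k}d\ln(9\kappa^22^k)}\Big)\\
&=O\big(\varphi(N)+\Delta\sqrt{Nd\log\kappa}\big).
\end{align*}
Since also $R_N(\cU_\cG)\leq\Delta/2$, the upper bound follows.

\emph{Lower bound.} We use $\cG^*$. In each of the two samples below, any unused positions can be filled arbitrarily, by monotonicity.

Let $\kappa'=\min\{\kappa,N\}$ and $n=\lfloor N/\kappa'\rfloor$. Take any $n$ instances and include one copy of them with each tag $j\leq\kappa'$. This shows that $NR_N(\cU_{\cG^*})\geq\kappa'r(n)$. Since $n_0\leq2n$ and $\kappa'n_0\geq N$, we get $R_N(\cU_{\cG^*})\geq R_{n_0}(\cU)/2$.

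Next, choose $z$, $\rho^+$, and $\rho^-$ with $u_{\rho^+}(z)-u_{\rho^-}(z)\geq\Delta/2$. Assign $\rho^+$ to the labels above $2^{\ell-1}$ and $\rho^-$ to the rest. Let $V=\min\{d\ell,N\}$. For each of $V$ tags $(k,i)$, include $\lfloor N/V\rfloor$ copies of $z$ with that tag. The router can choose between $\rho^+$ and $\rho^-$ separately on each tag, so
\[
NR_N(\cU_{\cG^*})\geq V\,\frac\Delta4\sqrt{\lfloor N/V\rfloor/2}\geq\frac\Delta8\sqrt{VN}.
\]
The larger of the two lower bounds is at least half of their sum.
\end{proof}

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}
Fix a distribution $P$. All function classes in this appendix take values in $[0,1]$. Let $(W_h)$ be the centered Gaussian process with covariance $\operatorname{Cov}_P(h,h')$. The \emph{distance} between functions $h$ and $h'$ is
\[
\sqrt{\E(W_h-W_{h'})^2}=\sqrt{\operatorname{Var}_P(h-h')}\leq\sqrt{P(h\neq h')}.
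\]
The \emph{width} of a finite set $T$ is $w(T)=\E\max_{h\in T}W_h$.

\subsection{Consequences of learnability}
\begin{lemma}\label{lem:cells}
If $\cU$ is $(D,\lceil N/\kappa\rceil)$-learnable, then for every router $g$, the class $\cU_g$ is $(6\kappa D,N)$-learnable by the rule in Step 2. This also holds for $\kappa=1$.
\end{lemma}
\begin{proof}
Draw $n\leq N$ instances. Suppose cell $j$ has probability $\pi_j>0$ and receives $n_j$ of them. Given $n_j$, they are independent draws from $P$ conditioned on the cell. The excess error in that cell is therefore at most $\sqrt{2D/(n_j+1)}+\sqrt{\kappa D/N}$. This also holds if $n_j=0$, because $D\geq1$. A binomial variable satisfies $\E[1/(n_j+1)]\leq1/(n\pi_j)$. By Jensen's inequality and Cauchy--Schwarz, the total excess error is at most
\[
\sum_j\sqrt{2D\pi_j/n}+\sqrt{\kappa D/N}\leq(\sqrt2+1)\sqrt{\kappa D/n}\leq\sqrt{6\kappa D/n}.\qedhere
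\]
\end{proof}

\begin{lemma}\label{lem:value}
If $\cH$ is $(D,N)$-learnable, then $\E\sup_{h\in\cH}P_nh\leq\sup_{h\in\cH}Ph+6\sqrt{D/n}$ for all $n\leq N$.
\end{lemma}
\begin{proof}
Let $V=\sup_hPh$ and $\beta(n)=\E\sup_h\sum_{i\leq n}(h(z_i)-V)$. We prove that $\beta(n)\leq6\sqrt{Dn}$ by induction. For $n\leq3$, this follows from $\beta(n)\leq n$.

For $n\geq4$, let $m=\lfloor n/4\rfloor\geq n/8$. Draw $m$ indices from $[n]$ with replacement, and let $I$ be the set of indices drawn. Run the learner on the corresponding $m$ instances to obtain $\hat h$. Its guarantee, applied to the empirical distribution, gives
\[
\beta(n)\leq n\sqrt{D/m}+\E\sum_{i\notin I}(\hat h(z_i)-V)+\E\sum_{i\in I}(\hat h(z_i)-V).
\]
Condition on the indices. For $i\notin I$, the instance $z_i$ is independent of $\hat h$, so the first sum has nonpositive mean. The second sum has mean at most $\beta(|I|)\leq6\sqrt{Dn/4}$. Hence $\beta(n)\leq(\sqrt8+3)\sqrt{Dn}\leq6\sqrt{Dn}$.
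\end{proof}

To turn this into geometric information, we need a Gaussian approximation. Its proof applies Lindeberg's replacement method to a smoothed maximum, as in \citet{Chatterjee} and \citet{CCK}.

\begin{lemma}\label{lem:gauss}
If $|T|\leq e^s$ and $1\leq s\leq n$, then $\big|\sqrt n\,\E\max_{h\in T}(P_nh-Ph)-w(T)\big|=O(s^{2/3}n^{-1/6})$.
\end{lemma}
\begin{proof}
The vectors $X=(h(z)-Ph)_{h\in T}$, for $z\sim P$, and $Y=(W_h)_{h\in T}$ have the same mean and covariance. For $\lambda\in(0,1]$, the function $\Phi(x)=\lambda^{-1}\ln\sum_he^{\lambda x_h}$ is within $s/\lambda$ of $\max_hx_h$.

Fix $x$. Let $\pi$ be the probability vector proportional to $(e^{\lambda x_h})$, and let $\chi_y(\tau)=\ln\sum_h\pi_he^{\tau y_h}$. Then $\Phi(x+y)-\Phi(x)=\chi_y(\lambda)/\lambda$. We have $\chi_y(0)=0$, and $\chi_y'(0)$ and $\chi_y''(0)$ are linear and quadratic in $y$. Their expectations therefore agree for $y=X$ and $y=Y$. The third derivative is the third central moment of the coordinates of $y$ under weights proportional to $\pi_he^{\tau y_h}$. Since $\sum_h\pi_he^{\tau y_h}\geq e^{\tau\langle\pi,y\rangle}$,
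\[
|\chi_y'''(\tau)|\leq8\sum_h\pi_h|y_h|^3e^{\tau(y_h-\langle\pi,y\rangle)}.
\]
For $\tau\in[0,1]$, the right side has expectation $O(1)$ in both cases. For $X$, this is because the coordinates are bounded. For $Y$, it follows from Cauchy--Schwarz, since $Y_h$ and $Y_h-\langle\pi,Y\rangle$ are centered Gaussians of variance at most one.

Taylor's formula with integral remainder gives $|\E\Phi(x+X)-\E\Phi(x+Y)|=O(\lambda^2)$, uniformly in $x$. Now replace $n$ independent copies of $X$ by copies of $Y$, one at a time. The expected maxima of the two sums differ by $O(n\lambda^2+s/\lambda)$. Take $\lambda=(s/n)^{1/3}$ and divide by $\sqrt n$.
\end{proof}

The next lemma is the key structural statement.

\begin{lemma}\label{lem:core}
Let $\cH$ be $(D,N)$-learnable, and let $\sqrt{2D/N}\leq\delta\leq1$. Let $T\subseteq\cH$ be a finite set whose members all satisfy $Ph\geq\sup_{h'\in\cH}Ph'-\delta$. Then there is a set $T'\subseteq T$ with $w(T')=O(\sqrt D)$ such that every member of $T$ is within distance $O(\delta^{1/4})$ of $T'$.
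\end{lemma}
\begin{proof}
Let $s=D/\sqrt\delta$, $K=\lceil e^s\rceil\leq e^{2s}$, and $n=\lceil2D/\delta^2\rceil$. Then $2s\leq n\leq N$. For any nonempty $A\subseteq T$, Lemma~\ref{lem:value} gives $\E\max_{h\in A}(P_nh-Ph)\leq\delta+6\sqrt{D/n}$. If $|A|\leq K$, then Lemma~\ref{lem:gauss} yields
\begin{equation}\label{eq:smallwidth}
w(A)\leq\delta\sqrt n+6\sqrt D+O(s^{2/3}n^{-1/6})=O(\sqrt D).
\end{equation}
Suppose $A$ has exactly $K$ members, at pairwise distances above $C\delta^{1/4}$. Then (F3) gives $w(A)=\Omega(C\delta^{1/4}\sqrt s)=\Omega(C\sqrt D)$. For a large enough absolute constant $C$, this contradicts Equation~\eqref{eq:smallwidth}.

Let $T'$ be a maximal subset of $T$ with pairwise distances above $C\delta^{1/4}$. It has fewer than $K$ members, so Equation~\eqref{eq:smallwidth} applies to it. By maximality, every member of $T$ is within $C\delta^{1/4}$ of $T'$.
\end{proof}

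\begin{lemma}\label{lem:merge}
Let $T_1,\dots,T_M$ and $T'$ be finite sets, and suppose every member of $\bigcup_jT_j$ is within distance $\gamma$ of $T'$. Then $w(\bigcup_jT_j)\leq\max_jw(T_j)+2w(T')+\gamma\sqrt{2\ln M}$.
\end{lemma}
\begin{proof}
For each $h$, let $h'$ be a nearest member of $T'$, and let $Y_j=\max_{h\in T_j}(W_h-W_{h'})$. Then $w(\bigcup_jT_j)\leq w(T')+\E\max_jY_j$. By the symmetry of the Gaussian process, $\E Y_j\leq w(T_j)+w(T')$. Now apply (F2).
\end{proof}

\subsection{Analysis of the procedure}
Let $\bar N=\lfloor N/3\rfloor$ be the batch size, and define
\[
a=\kappa D+d\log\kappa,\qquad b=\frac ad\geq1,\qquad L=\frac{\bar N}{a},\qquad\psi(x)=8+\frac{12}{b}\ln x .
\]
We may assume that $L$ exceeds any given absolute constant, since otherwise the claimed bound is trivial. Put $x_0=\psi(L)\leq8+12\ln L$. In particular, we may assume that
\begin{equation}\label{eq:large}
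2x_0^{13}\leq L .
\end{equation}
Let $T\subseteq\cU_\cG$ be the list produced by Steps 1 and 2. By (F1),
\[
\ln|T|\leq d(1+2\ln\kappa+\ln b+\ln L)\leq ax_0 .
\]
For $h\in\cU_\cG$, write $\gap(h)=\sup_{h'\in\cU_\cG}Ph'-Ph$.

\begin{claim}\label{claim:good}
The list has a member $h^\circ$, determined by $P$ and Steps 1 and 2, with $\E\gap(h^\circ)=O(\sqrt{a/N})$.
\end{claim}
\begin{proof}
Fix a selector with gap at most $1/\sqrt N$, and let $g^*$ be its router. Let $g^\circ$ be the router kept in Step 1 that agrees with $g^*$ on the first batch.

Consider the auxiliary family $z\mapsto\one\{g^*(z)\neq j\}$, for $j\in[\kappa]$. On $n$ instances, let $S_j$ be the sum of the signs of the instances with $g^*(z_i)=j$. The Rademacher sum of this family is $\E\max_j(-S_j)\leq(\sum_j\E S_j^2)^{1/2}=\sqrt n$. Its portfolio class contains $\one\{g^*\neq g\}$ for every $g\in\cG$. Theorem~\ref{thm:rad} and Equation~\eqref{eq:sym} therefore give $\E P(g^\circ\neq g^*)=O(\sqrt{a/N})$.

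Replacing $g^*$ by $g^\circ$ changes a selector's expected performance by at most $P(g^\circ\neq g^*)$. The second batch is independent of $g^\circ$. By Lemma~\ref{lem:cells}, the selector $h^\circ$ learned for $g^\circ$ loses a further $O(\sqrt{\kappa D/N})$ in expectation.
\end{proof}

Now condition on Steps 1 and 2. Let $T_0=\{h\in T:\gap(h)\leq x_0^{-6}\}$ be the set of nearly optimal candidates, and let $0$ denote the zero function.

\begin{claim}\label{claim:width}
$w(T_0\cup\{0\})=O(\sqrt a+\Gamma\sqrt{\kappa D})$.
\end{claim}
\begin{proof}
We may assume that $T_0$ is nonempty.

\emph{Scales.} Since $\psi(x)\leq8+12\ln x$ for $x\geq1$, there is an absolute constant $X\geq20$ such that $\psi(x)\leq x/2$ and $\psi(\psi(x))\leq\log x$ for all $x\geq X$. Define $x_{k+1}=\psi(x_k)$ and $\delta_k=x_k^{-6}$. Let $J$ be the first index with $x_J\leq X$.

While $x_k>X$, every two steps reduce $\log^*x_k$ by at least one. Once $\log^*x_k<\log^*b$, we have $x_k<b$, and so $x_{k+1}\leq20$. Since $x_0\leq L\leq N/(\kappa D)$ and $b\geq\kappa D/d$,
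\[
J\leq2\max\{0,\log^*L-\log^*b\}+3\leq3\Gamma .
\]
The $x_k$ at least halve at each step before $J$. Hence $\sum_{k<J}1/x_k\leq1$, and $\delta_0+\dots+\delta_k\leq2\delta_k$ for $k<J$.

\emph{Blocks.} We build successively coarser partitions $\Pi_0,\dots,\Pi_J$ of $T_0$. Each block has a \emph{center} in $\cG$. The blocks of $\Pi_0$ are singletons, each centered at its own router. To form $\Pi_{k+1}$, take a $\delta_k$-cover of $\cG$ from Lemma~\ref{lem:cover}. Assign each block of $\Pi_k$ to a member of the cover within $\delta_k$ of its center. Merge the blocks assigned to the same member, which becomes their center. Then
\[
\ln|\Pi_{k+1}|\leq2d\ln(9\kappa^2x_k^6)\leq8a+12d\ln x_k=ax_{k+1}.
\]
So $\ln|\Pi_k|\leq ax_k$ for all $k\leq J$. Let $w_k$ be the largest width of a block of $\Pi_k$, and note that $w_0=0$.

\emph{One round of merging.} Fix $k<J$ and a block of $\Pi_{k+1}$ with center $g$. The router of each $h$ in this block is within $2\delta_k$ of $g$. Let $\tilde h\in\cU_g$ use the portfolio of $h$ with the router $g$. Then $P(h\neq\tilde h)\leq2\delta_k$. It follows that $\tilde h$ is within distance $\sqrt{2\delta_k}$ of $h$, and that $\gap(\tilde h)\leq\delta_0+2\delta_k\leq3\delta_k$. In particular, $\tilde h$ is within $3\delta_k$ of optimal in $\cU_g$.

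By Lemma~\ref{lem:cells}, the class $\cU_g$ is $(6\kappa D,N)$-learnable. Moreover, $3\delta_k\leq1$, and Equation~\eqref{eq:large} gives $(3\delta_k)^2\geq9x_0^{-12}\geq18/L\geq12\kappa D/N$. We may therefore apply Lemma~\ref{lem:core} to the functions $\tilde h$. It provides a set of width $O(\sqrt{\kappa D})$ that is within distance $O(\delta_k^{1/4})=O(x_k^{-3/2})$ of every member of the block. The block is a union of at most $e^{ax_k}$ blocks of $\Pi_k$, so Lemma~\ref{lem:merge} gives
\[
w_{k+1}\leq w_k+O(\sqrt{\kappa D})+O\big(x_k^{-3/2}\sqrt{ax_k}\big)=w_k+O\big(\sqrt{\kappa D}+\sqrt a/x_k\big).
\]
Summing over $k$ yields $w_J=O(\Gamma\sqrt{\kappa D}+\sqrt a)$. Finally, apply Lemma~\ref{lem:merge} to $\{0\}$ and the at most $e^{aX}$ blocks of $\Pi_J$, with $T'=\{0\}$ and $\gamma=1$. This adds $O(\sqrt a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $\zeta(h)$ be the average of $h$ on the third batch minus $Ph$. The output $\hat h$ scores at least as well as $h^\circ$ on that batch, so $\gap(\hat h)\leq\gap(h^\circ)+\zeta(\hat h)-\zeta(h^\circ)$. Subtract $\gap(\hat h)/2$ from both sides, and distinguish whether or not $\hat h\in T_0$. This gives
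\[
\frac{\gap(\hat h)}2\leq\gap(h^\circ)-\zeta(h^\circ)+\max_{h\in T_0\cup\{0\}}\zeta(h)+\sum_{h\in T\setminus T_0}\max\left\{0,\ \zeta(h)-\frac{x_0^{-6}}2\right\}.
\]
We take expectations over the third batch. The term $\zeta(h^\circ)$ has mean zero. For the maximum, we apply Lemma~\ref{lem:gauss} with $s=2ax_0\leq\bar N$. By Equation~\eqref{eq:large}, its error term is $O(\sqrt a\,(x_0^4/L)^{1/6})=O(\sqrt a)$. By Claim~\ref{claim:width}, the maximum therefore has mean $O((\sqrt a+\Gamma\sqrt{\kappa D})/\sqrt N)$. Integrating Hoeffding's tail bound shows that the last sum has mean at most
\[
\frac{\exp(ax_0-\bar Nx_0^{-12}/2)}{\sqrt{\bar N}}\leq\frac1{\sqrt{\bar N}},
\]
again by Equation~\eqref{eq:large}. Averaging over Steps 1 and 2 and applying Claim~\ref{claim:good} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:learnlb}}\label{app:learnlb}
Multiplying all performance values by a constant $c\in(0,1]$ multiplies all excess errors by $c$. It therefore suffices to construct families that are $(O(D),\infty)$-learnable.

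Apply Theorem~\ref{thm:pdimlb} with $t=2^{\lfloor D\rfloor}$. Its family is $\{0,1\}$-valued and has VC dimension at most $3\log t\leq3D$. By (F4), maximizing training performance shows that it is $(O(D),\infty)$-learnable. This gives the lower bound $\Omega(\min\{1,\sqrt{(d\log\kappa+\kappa D)/N}\})$, which proves the theorem when $\Gamma<14$. For $\Gamma\geq14$, we give a second construction with excess error $\Omega(\Gamma\sqrt{\kappa D/N})$. The harder of the two problems then has the claimed excess error.

\subsection{The construction}
Let $\kappa_0=\lfloor\kappa/2\rfloor$ and $D_0=\lfloor D\rfloor$. We call the pairs $(j,i)\in[\kappa_0]\times[D_0]$ \emph{slots}. Let $d_0=\min\{d,\kappa_0D_0\}$ and $B=\lfloor\kappa_0D_0/d_0\rfloor$. Form $d_0$ disjoint groups of $B$ slots and discard the remaining slots. Then
\begin{equation}\label{eq:slots}
\kappa D/12\leq d_0B\leq\kappa D,\qquad\log^*B\leq\log^*(\kappa D/d).
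\end{equation}
Starting from $s_1=1/4$, define, for $k\geq1$,
\[
K_k=2^{1/s_k^2},\qquad\mu_k=\frac{2^{-k-1}}{(K_1\cdots K_k)^B},\qquad\eta_k=\frac{s_k\mu_k}4,\qquad s_{k+1}=\frac{\eta_k}{K_k}.
\]
All of these numbers are powers of two, and $s_{k+1}\leq s_k/2$. Level $k$ has $K_k$ arms, payoff scale $s_k$, and bonus scale $\eta_k$.

Let $p=(p^k)_{k\geq1}$, where $p^k$ is a probability vector on $[K_k]$. Let $\xi=(\xi^k)_{k\geq1}$, where $\xi^k\in\{0,1\}^{K_k}$. Define
\[
v_p(\xi)=\sum_{k\geq1}\Big(s_k\langle p^k,\xi^k\rangle+\eta_k\big(1-\|p^k\|_2^2\big)\Big)\in[0,1].
\]

Consider the tree whose nodes at depth $k$ are the sequences $\nu=(\nu_1,\dots,\nu_k)$ with $\nu_l\in[K_l]^B$. An instance $z=(j,i,\nu,\xi)$ consists of a slot, a node, and an array $\xi$. A parameter setting is a tuple $\rho=(p_1,\dots,p_{D_0})$, and its performance is $u_\rho(j,i,\nu,\xi)=v_{p_i}(\xi)$.

A router chooses an infinite path from the root for each group. It maps $(j,i,\nu,\xi)$ to $2j$ if $\nu$ is a non-root node on the path of the slot's group, and to $2j-1$ otherwise. Let $\cG$ be the class of these routers.

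No two instances from the same group can be shattered. Instances at the root have fixed labels. Two incomparable nodes cannot both be on the path, and a node on the path forces its ancestors onto it. So $\cG$ has Natarajan dimension at most $d_0\leq d$. Neither $\cU$ nor $\cG$ depends on $N$.

\begin{claim}\label{claim:base}
The family $\cU$ is $(O(D),\infty)$-learnable.
\end{claim}
\begin{proof}
We first show that $\{v_p\}$ is $(49,\infty)$-learnable. Expected performance is a sum over levels, so we learn each level separately. At level $k$, let $m$ be the mean of $\xi^k$, and let $\hat m$ be its average over $n$ samples. Let $q^*$ maximize $s_k\langle q,m\rangle-\eta_k\|q\|_2^2$ over the simplex. The learner outputs the maximizer $\hat q$ of the same expression with $\hat m$ in place of $m$. Its loss at this level is at most $s_k\langle\hat q-q^*,\hat m-m\rangle$. The expected loss satisfies three bounds.
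\begin{enumerate}
\item It is at most $s_k+\eta_k\leq2s_k$, the range of the level's contribution.
\item It is at most $s_k\E\max_l(\hat m_l-m_l)\leq s_k\sqrt{\ln K_k/(2n)}\leq1/\sqrt n$, by (F2).
\item The vectors $\hat q$ and $q^*$ are the Euclidean projections of $s_k\hat m/(2\eta_k)$ and $s_km/(2\eta_k)$ onto the simplex. Projection is nonexpansive, so the expected loss is at most $s_k^2\E\|\hat m-m\|_2^2/(2\eta_k)\leq K_k/(\eta_kn)=1/(s_{k+1}n)$.
\end{enumerate}
Let $k_*$ be the least $k\geq1$ with $s_{k+1}\leq1/\sqrt n$. By the third bound, the levels $k<k_*$ contribute at most $2/\sqrt n$ in total. By the second, level $k_*$ contributes at most $1/\sqrt n$. By the first, the remaining levels contribute at most $4s_{k_*+1}\leq4/\sqrt n$. The total is at most $7/\sqrt n$.

The family $\cU$ is the portfolio class of $\{v_p\}$ for the fixed router $z\mapsto i$, which has $D_0$ cells. The claim now follows from Lemma~\ref{lem:cells}.
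\end{proof}

\subsection{The hard distributions}
Let $n=N/(d_0B)$, and let $J$ be the number of indices $k\geq1$ with $s_{k+1}\geq1/\sqrt n$. Set $\gamma_k=1/(4s_k\sqrt n)$ for $k\leq J$, and $\gamma_k=0$ for $k>J$. In both cases, $\gamma_k\leq s_{k+1}/(4s_k)\leq\mu_k$.

For each slot and each level $k$, choose a hidden arm $\theta_k^*\in[K_k]$ independently and uniformly. We suppress the slot in this notation. To draw an instance, first choose one of the $d_0B$ slots uniformly. Let $\iota\in[B]$ be its position within its group. Then choose $(\nu,\xi)$ as follows.
\begin{itemize}
\item With probability $1/2$, the node is the root and the coordinates of $\xi$ are independent bits. For each $k$, the bit $\xi^k_{\theta_k^*}$ has mean $1/2+\gamma_k$. All other bits are unbiased.
\item Each node $\nu=(\nu_1,\dots,\nu_k)$ of depth $k\geq1$ has probability $\mu_k$. In this case, $\xi^k$ has a zero at the arm $\nu_k[\iota]$ and ones elsewhere. All other levels of $\xi$ are zero.
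\end{itemize}
The nodes at depth $k$ have total probability $2^{-k-1}$, so the probabilities sum to one.

Choosing a router is the same as choosing an arm $\theta_k\in[K_k]$ for each slot and each level, namely the arm $\nu_k[\iota]$ along the path of the slot's group.

\begin{claim}\label{claim:commit}
Whatever its portfolio, a selector falls short of the best expected performance in $\cU_\cG$ by at least the average over slots of $\sum_{k\leq J}\one\{\theta_k\neq\theta_k^*\}/(8\sqrt n)$.
\end{claim}
\begin{proof}
Fix a router and condition on the slot $(j,i)$. Performance depends on the portfolio only through the $i$th components of $\rho_{2j-1}$ and $\rho_{2j}$, which we call $p$ and $p'$. No other slot uses these components, so we can optimize them separately for each slot.

The component $p'$ is used on one node of each depth $k\geq1$. By symmetry among the arms, its best possible contribution does not depend on the router.

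The component $p$ is used on all other nodes, whose total probability is $\omega=1-\sum_k\mu_k$. The root contributes $s_k/4+s_k\gamma_kp^k_{\theta_k^*}/2$ to the linear part of level $k$. If $p$ were used on all nodes of depth $k$, their contribution to that linear part would be constant, since each arm is zeroed equally often. Removing the node on the path subtracts $s_k\mu_k(1-p^k_{\theta_k})$. So the contribution of $p$ is a constant, independent of the router, plus $\sum_kQ_k(p^k)$, where
\[
Q_k(q)=\frac{s_k\gamma_k}2\,q_{\theta_k^*}+s_k\mu_k\,q_{\theta_k}+\omega\eta_k\big(1-\|q\|_2^2\big).
\]
Let $e_{\theta_k}$ be the point mass at $\theta_k$, and let $\tau=1-q_{\theta_k}$. Since $1-\|q\|_2^2\leq2\tau$, $\gamma_k\leq\mu_k$, and $2\eta_k=s_k\mu_k/2$,
\[
Q_k(q)-Q_k(e_{\theta_k})\leq\tau\left(\frac{s_k\gamma_k}2-s_k\mu_k+2\eta_k\right)\leq0 .
\]
The best performance on this slot is therefore a constant plus $\sum_k(s_k\gamma_k/2)\one\{\theta_k=\theta_k^*\}$. Some router matches every hidden arm, and $s_k\gamma_k/2=1/(8\sqrt n)$ for $k\leq J$.
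\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learnlb}]
Fix a learner, a slot, and a level $k\leq J$, and condition on all other hidden arms. Let $Q$ be the law of the training set when the bias at this slot and level is removed. An instance is at the root of this slot with probability $1/(2d_0B)$. A bit of mean $1/2+\gamma_k$ has divergence at most $4\gamma_k^2$ from an unbiased bit. For every value of $\theta_k^*$, the training set therefore has divergence at most $2n\gamma_k^2=(\log K_k)/8$ from $Q$. Since $K_k\geq2^{16}$, (F5) shows that the learner's router has $\theta_k=\theta_k^*$ with probability at most
\[
\frac1{8\ln2}+\frac1{16}<\frac12 .
\]
By Claim~\ref{claim:commit}, the excess error averaged over the hidden arms is at least $J/(16\sqrt n)$. It is therefore at least this large for some choice of hidden arms.

It remains to bound $J$ from below. Let $y_k=1/s_k$. Then $y_k\geq2^{k+1}\geq4$ and $\sum_{l\leq k}y_l^2\leq4y_k^2/3$, so
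\[
y_{k+1}=4\cdot2^{k+1}y_k(K_1\cdots K_k)^BK_k\leq4y_k^2\,2^{(4B/3+1)y_k^2}\leq2^{3By_k^2}.
\]
We have $3y^3\leq2^{2^y}$ for $y\geq4$. Hence $\log^*\max\{y_k,B\}$ grows by at most $3$ per level, starting from at most $\log^*B+2$. By the definition of $J$, we have $n<y_{J+2}^2\leq2^{y_{J+2}}$, and so
\[
\log^*n\leq\log^*B+3J+6 .
\]
When $\Gamma\geq14$, Equation~\eqref{eq:slots} now gives $J\geq(\Gamma-7)/3\geq\Gamma/6$. It also gives $n\leq12N/(\kappa D)$. The excess error is therefore $\Omega(\Gamma\sqrt{\kappa D/N})$, as required.

This construction does not depend on $N$. Taking $\kappa=2$ and $d=D=1$, and combining the lower bound with Theorem~\ref{thm:learn}, proves the last statement of the theorem.
\end{proof}

\end{document}
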